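\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title[Nonreversible dynamics and entropic barriers]
{Nonreversible Langevin dynamics and entropic barriers in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
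\keywords{Nonreversible diffusions, entropic barriers, variance reduction,
lifting, oblique reflection, MCMC}
\maketitle

{\small\noindent{\bf Abstract.}
Poncet expected his lifted nonreversible Langevin samplers to be effective against
entropic barriers. We study this question for the underlying dynamics with hard walls.
For the uniform distribution on any bounded planar domain with a Poincar\'e inequality,
a skew-symmetric drift of intensity $\alpha$ gives every observable the asymptotic variance
$(\sigma_0^2+\alpha^2\sigma_\infty^2)/(1+\alpha^2)$, where $\sigma_0^2$ is the reversible
variance and $\sigma_\infty^2$ is bounded independently of the barriers.
This is a case of an identity for non-uniform planar targets with a suitable
position-dependent intensity.
For the uniform distribution on a simply connected domain and $\alpha\ge1$, the lifted
dynamics with the best switching rate has relaxation time
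$\rho^2+|\Omega|/\alpha+T_0/\alpha^2$, up to universal constants. Here $\rho$ is the inradius,
$|\Omega|$ the area and $T_0$ the reversible relaxation time.
An unbiased local algorithm on lattice polygons satisfies the same upper bound.
In dimension three or more, no constant skew-symmetric matrix removes all entropic barriers.\par}

\section{Introduction}

This article concerns the estimation of $\pi(f)=\int f\,d\pi$, for a probability density
$\pi=e^{-U}$, by time averages of the diffusion
\begin{align}
  \label{eq:sde}
  dX_t=-\nabla U(X_t)\,dt+\alpha J\nabla U(X_t)\,dt+\sqrt2\,dB_t .
\end{align}
The matrix $J$ is skew-symmetric, so that $\pi$ is invariant for every intensity $\alpha$.
The case $\alpha=0$ is the reversible overdamped Langevin dynamics.
Poncet \cite{Poncet} turned \eqref{eq:sde} into two unbiased algorithms, GMALA and GHMALA.
They multiply $\alpha$ by a sign $\xi$, which is reversed at each Metropolis rejection.
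He observed large variance reductions on planar targets, and concluded with the
expectation that the method would also help with entropic barriers.

An entropic barrier is a passage that is hard to find although it costs no energy.
The basic model is the uniform distribution on a domain $\Omega$ made of rooms and narrow
corridors. Inside such a domain $\nabla U=0$, and the nonreversible drift survives only as a
current along the walls. We show that in the plane its effect can be computed exactly,
whatever the shape of $\Omega$.

\subsection{Nonreversible dynamics}

In continuous time, the added drift never worsens the spectral gap or the asymptotic variance
\cite{HHS,DLP}. The optimal rate for Gaussian targets is found in \cite{LNP}.
The limit $\alpha\to\infty$ for a fixed smooth target is described in \cite{FHPS,RBS,DLP}.
For energetic barriers at low temperature, the drift changes the prefactor in the
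Eyring--Kramers law \cite{LPM}. With walls, \cite{AWWZ} shows that a tangential circulation
cannot increase the variance, and \cite{ADW} obtains an acceleration for a linearized
penalized wall. Rates for kinetic Langevin dynamics in nonconvex domains, under a
semiconvexity bound on the boundary, are given in \cite{DFZ}.
We know of no earlier estimate of the gain from \eqref{eq:sde} that is uniform over the
geometry of the barriers.

On discrete spaces, lifting can give a square-root speed-up \cite{DHN,CLP}.
The general construction of \cite{CLP} uses a flow computed from the whole state space.
Explicit lifts are known for special graphs, such as paths, grids and certain trees \cite{HS}.
For nonreversible processes, time averages may converge well before the law does
\cite{Chatterjee,EL}, so we treat variance and relaxation separately.

We borrow three ideas. The algebra behind Theorem \ref{thm:identity} is the transformation of
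Dykhne and Milton \cite{Dykhne,Milton}, which removes the Hall effect from planar composite
conductors. We apply it to the Poisson equation.
Conformal maps are the standard tool for obliquely reflected planar Brownian motion,
see \cite{BCMR}. The functional in Lemma \ref{lem:upper} follows the method of \cite{DMS}.

\subsection{Outline}

In Section \ref{sec:var} we show that, for a suitable intensity $\alpha(x)$, the asymptotic
variance of a planar nonreversible diffusion is the sum of two reversible variances.
For the uniform distribution on a bounded domain with a Poincar\'e inequality,
every constant intensity is suitable, and
\[
  \sigma_\alpha^2(f)=\frac{\sigma_0^2(f)+\alpha^2\sigma_\infty^2(f)}{1+\alpha^2}.
\]
The ratio $\sigma_\infty^2(f)/\Var_\pi(f)$ is at most the squared diameter of the domain.
Thus the contribution of the barriers is divided by $1+\alpha^2$, which is the largest factor
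that a drift of this intensity can achieve.

In Section \ref{sec:relax} we add the switching of $\xi$. On simply connected domains we find
the optimal relaxation time up to universal constants, together with an optimal switching rate.
In \cite{Poncet} switching is a cost imposed by the rejections. Here it can be needed to
reach the optimum.
Section \ref{sec:algo} gives an unbiased algorithm on lattice polygons.
Section \ref{sec:ex} contains examples and a counterexample in dimension $d\ge3$.

The letters $c,C$ denote positive universal constants unless stated otherwise.
We write $\varpi=3.14\ldots$, since $\pi$ is the target.

\section{Asymptotic variance}
\label{sec:var}

Let $\Omega\subseteq\R^2$ be open and connected, with no regularity assumed on its boundary.
Let $\pi=e^{-U}$ be a probability density on $\Omega$, with $U$ locally bounded, and let $J$ be
the counterclockwise rotation by a right angle.
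We write $\ip\cdot\cdot$ and $\norm\cdot$ for the product and norm of $L^2(\pi)$,
and $L^2_0$ for the functions of mean zero. Set
\[
  H=\{u\in H^1_{\mathrm{loc}}(\Omega):u,\nabla u\in L^2(\pi)\},\qquad
  \E(u,\phi)=\int\nabla u\cdot\nabla\phi\,d\pi ,
\]
and $\E(u)=\E(u,u)$.

\begin{assumption}
  \label{as:P}
  The best constant $T_0$ in the inequality $\Var_\pi(u)\le T_0\,\E(u)$, $u\in H$, is finite.
\end{assumption}

We assume this throughout. The constant $T_0$ is the reversible relaxation time.
By truncation and Fatou's lemma, every $u\in H^1_{\mathrm{loc}}(\Omega)$ with $\E(u)<\infty$
then belongs to $H$.

For a bounded measurable function $\alpha$, we define the dynamics by the form
\[
  \B_\alpha(u,\phi)=\int(\Id+\alpha J)\nabla u\cdot\nabla\phi\,d\pi,\qquad u,\phi\in H.
\]
This form is closed and sectorial, and it generates an analytic Markov semigroup $P_t^\alpha$
that preserves $\pi$ \cite{Ouhabaz}. For smooth data the added drift is
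$-\pi^{-1}J\nabla(\alpha\pi)$, which gives \eqref{eq:sde} when $\alpha$ is constant.
On a smooth boundary the reflection makes an angle $\arctan\alpha$ with the normal.

For $f\in L^2_0$, the asymptotic variance of the time average is
\begin{align}
  \label{eq:poisson}
  \sigma_\alpha^2(f)=2\int_0^\infty\ip f{P_t^\alpha f}\,dt=2\ip fu=2\E(u),
\end{align}
where $u\in H$ solves $\B_\alpha(u,\phi)=\ip f\phi$ for all $\phi\in H$.
The solution is unique up to a constant, by the Lax--Milgram lemma.

\subsection{Choice of the intensity}

\begin{assumption}
  \label{as:alpha}
  The function $\alpha$ is positive and bounded, and for some constant $\kappa$,
  \begin{align}
    \label{eq:alpha}
    \pi(x)\big(\alpha(x)+\alpha(x)^{-1}\big)=\kappa\qquad\text{on }\Omega.
  \end{align}
\end{assumption}

Such intensities exist for every bounded density. Take $\kappa\ge2\sup\pi$, and choose the
larger root of \eqref{eq:alpha} on any set where $\pi$ is bounded below, and the smaller root
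elsewhere. If that set is a sublevel set of $U$, then $\alpha$ is a function of $U$, and the
added drift is tangent to the level lines of $U$.

Equation \eqref{eq:alpha} can be written
\begin{align}
  \label{eq:dual}
  (1+\alpha^2)\pi=\kappa\alpha,\qquad(1+\alpha^{-2})\pi=\kappa\alpha^{-1}.
\end{align}
Let $H_\infty$ be the space of $w\in H$ such that
\begin{align}
  \label{eq:Hinf}
  \int_\Omega\alpha^{-1}|\nabla w|^2dx<\infty,\qquad
  \int_\Omega J\nabla w\cdot\nabla\phi\,dx=0\quad\text{for all }\phi\in H.
\end{align}
The second integral converges by \eqref{eq:dual} and the Cauchy--Schwarz inequality.
For smooth data on a bounded domain, its vanishing means that $w$ is constant on each
boundary component. For $\Omega=\R^2$ it is automatic, because $C_c^\infty$ is dense in $H$.

For a weight $a\ge1$ and a subspace $Y\subseteq H$, set
\[
  S(f;a,Y)=2\sup_{\phi\in Y}\Big\{2\ip f\phi-\int a|\nabla\phi|^2d\pi\Big\}.
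\]
This is the usual variational formula for the asymptotic variance of a reversible diffusion
with diffusivity $a$.

\begin{thm}
  \label{thm:identity}
  Under Assumptions \ref{as:P} and \ref{as:alpha}, for every $f\in L^2_0$,
  \[
    \sigma^2_\alpha(f)=S(f;1+\alpha^2,H)+S(f;1+\alpha^{-2},H_\infty).
  \]
\end{thm}

The proof relies on the following planar form of the Helmholtz decomposition.

\begin{lem}
  \label{lem:hodge}
  Let $Z$ be a vector field with $\int_\Omega\alpha|Z|^2dx<\infty$, such that
  $\int_\Omega Z\cdot J\nabla w\,dx=0$ for all $w\in H_\infty$.
  Then $Z=\nabla v$ for some $v\in H$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:hodge}]
By \eqref{eq:dual} the weights $\alpha$ and $\pi$ are comparable. By Assumption \ref{as:P},
$\nabla H$ is therefore closed in $L^2(\alpha\,dx)$.
Write $Z=\nabla v+Z'$ with $Z'$ orthogonal to $\nabla H$, and extend
$\alpha Z'\in L^2(dx)$ by zero outside $\Omega$.

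Functions of $C_c^\infty(\R^2)$ restrict to elements of $H$, so the extension is
divergence-free in the whole plane. Hence $\alpha Z'=J\nabla w$ for some
$w\in H^1_{\mathrm{loc}}(\R^2)$. We have
$\int_\Omega\alpha^{-1}|\nabla w|^2dx=\int_\Omega\alpha|Z'|^2dx<\infty$ and
$\pi\le\kappa\alpha^{-1}$, so $w\in H$. The orthogonality of $Z'$ gives $w\in H_\infty$. Thus
\[
  \int_\Omega\alpha|Z'|^2dx=\int_\Omega(Z-\nabla v)\cdot J\nabla w\,dx=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:identity}]
By the Riesz theorem there are $u_1\in H$ and $u_2\in H_\infty$ with
\[
  \kappa\int_\Omega\alpha\nabla u_1\cdot\nabla\phi\,dx=\ip f\phi,\qquad
  \kappa\int_\Omega\alpha^{-1}\nabla u_2\cdot\nabla w\,dx=\ip fw,
\]
for all $\phi\in H$ and $w\in H_\infty$. By \eqref{eq:dual}, the two terms in the theorem are
$2\ip f{u_1}$ and $2\ip f{u_2}$. Subtracting the two equations with $\phi=w$ shows that
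Lemma \ref{lem:hodge} applies to $-J(\alpha\nabla u_1-\alpha^{-1}\nabla u_2)$.
So there is $v\in H$ with
\[
  \nabla v=-\alpha J\nabla u_1+\alpha^{-1}J\nabla u_2 .
\]
Set $u=u_1+u_2+v$. Then $\nabla u=(\Id-\alpha J)\nabla u_1+(\Id+\alpha^{-1}J)\nabla u_2$.
Since $J^2=-\Id$,
\[
  \pi(\Id+\alpha J)\nabla u
  =\pi(1+\alpha^2)\nabla u_1+\pi(\alpha+\alpha^{-1})J\nabla u_2
  =\kappa\alpha\nabla u_1+\kappa J\nabla u_2 .
\]
The last term integrates to zero against $\nabla\phi$, by \eqref{eq:Hinf}.
Hence $\B_\alpha(u,\phi)=\ip f\phi$ for all $\phi\in H$. Finally,
\[
  \ip fv=\kappa\int_\Omega\alpha\nabla u_1\cdot\nabla v\,dx
  =\kappa\int_\Omega J\nabla u_2\cdot\nabla u_1\,dx=0,
\]
and \eqref{eq:poisson} gives the result.
\end{proof}

\begin{rem}
A jump of $\alpha$ along a curve corresponds to a current carried by that curve.
It can be smoothed. If $\alpha_n\to\alpha$ boundedly and almost everywhere, the Poisson
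solutions satisfy $\E(u_n-u)\le\int(\alpha_n-\alpha)^2|\nabla u|^2d\pi\to0$,
so the variances converge.
\end{rem}

\subsection{Hard walls}

Suppose now that $\Omega$ is bounded and $\pi$ is uniform. Then every constant $\alpha>0$
satisfies Assumption \ref{as:alpha}, and $H_\infty$ does not depend on $\alpha$.
We write $\B_\alpha=\E+\alpha\A$, where
\[
  \A(u,\phi)=\int J\nabla u\cdot\nabla\phi\,d\pi .
\]
Let $\ell$ be the smallest width of a strip containing $\Omega$, and let $\rho$ be the largest
radius of a disc contained in $\Omega$.

\begin{rem}
This process is the steep-wall limit of \eqref{eq:sde}. Let $\Omega$ be Lipschitz, and let
$\pi_n\propto e^{-nW}$ on $\R^2$, where $W\ge0$ is smooth, vanishes exactly on
$\overline\Omega$, and $e^{-W}$ is integrable. For bounded $f$ and $\lambda>0$, let $u_n$ be
the $\lambda$-resolvent of \eqref{eq:sde} for $\pi_n$, applied to $f$.
Both $u_n$ and $\nabla u_n$ are bounded in $L^2(\pi_n)$, and $\pi_n(\Omega^c)\to0$.
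Any weak limit $u$ in $H^1(\Omega)$ therefore satisfies
$\lambda\ip u\phi+\B_\alpha(u,\phi)=\ip f\phi$ for $\phi\in C_c^\infty(\R^2)$,
and by density for $\phi\in H$. Hence the Laplace transforms of the stationary
autocorrelations converge.
\end{rem}

\begin{thm}
  \label{thm:var}
  Let $\pi$ be uniform on a bounded planar domain satisfying Assumption \ref{as:P}.
  Set $\sigma_\infty^2(f)=S(f;1,H_\infty)$. For every constant $\alpha>0$ and every $f\in L^2_0$,
  \begin{align}
    \label{eq:law}
    \sigma_\alpha^2(f)=\frac{\sigma_0^2(f)+\alpha^2\sigma_\infty^2(f)}{1+\alpha^2},
    \qquad
    \sigma_\infty^2(f)\le\frac{2\ell^2}{\varpi^2}\norm f^2 .
  \end{align}
  If $\Omega$ is simply connected, then also $\sigma_\infty^2(f)\le C\rho^2\norm f^2$.
\end{thm}

The factor $1+\alpha^2$ cannot be improved by any intensity $\beta(x)$ with $|\beta|\le\alpha$.
Indeed, if $u$ and $u_0$ are the Poisson solutions for $\beta$ and for $0$, then
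$\E(u_0)=\B_\beta(u,u_0)\le\sqrt{(1+\alpha^2)\E(u)\E(u_0)}$. This gives the familiar bound
$\sigma_\beta^2\ge\sigma_0^2/(1+\alpha^2)$.

Let $T_\infty$ be the best constant in $\Var_\pi(w)\le T_\infty\E(w)$ for $w\in H_\infty$.

\begin{lem}
  \label{lem:Tinf}
  We have $T_\infty\le\ell^2/\varpi^2$. If $\Omega$ is simply connected, then
  $H_\infty=H^1_0(\Omega)+\R$ and $c\rho^2\le T_\infty\le C\rho^2$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:Tinf}]
Let $w\in H_\infty$. By \eqref{eq:Hinf}, the extension of $\nabla w$ by zero is curl-free in
$\R^2$. It is thus the gradient of a function $\tilde w$ that vanishes outside a rectangle of
width $\ell$ containing $\Omega$. Wirtinger's inequality gives
$\int\tilde w^2dx\le(\ell/\varpi)^2\int|\nabla\tilde w|^2dx$.
Since $w-\tilde w$ is constant on $\Omega$, the first claim follows.

Integration by parts and density give $H^1_0+\R\subseteq H_\infty$.
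Conversely, let $\Omega$ be simply connected, and write $w\in H_\infty$ as $w_0+h$, with
$w_0\in H_0^1$ and $h$ harmonic. Then $h\in H_\infty$. Its harmonic conjugate has gradient
$J\nabla h$, and so lies in $H$. Using it as $\phi$ in \eqref{eq:Hinf} gives $\nabla h=0$.

The upper bound on $T_\infty$ now follows from the Makai--Hayman inequality
\cite{Makai,Hayman}: on every simply connected planar domain,
\begin{align}
  \label{eq:MH}
  \int_\Omega w^2dx\le C\rho^2\int_\Omega|\nabla w|^2dx,\qquad w\in H^1_0(\Omega).
\end{align}
For the lower bound, rescale a fixed smooth function of mean zero and compact support
into a disc of radius $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
For a constant weight, $S(f;a,Y)=S(f;1,Y)/a$. The identity is therefore
Theorem \ref{thm:identity}. The bounds follow from $\sigma_\infty^2(f)\le2T_\infty\norm f^2$
and Lemma \ref{lem:Tinf}.
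\end{proof}

Theorem \ref{thm:identity} also applies when there is a potential between the walls.
For large $\kappa$, only the time needed to reach the wall matters.

\begin{prop}
  \label{prop:pot}
  Let $\Omega$ be bounded and simply connected, let $T_\Omega<\infty$ be the Poincar\'e constant
  of its uniform distribution, and let $U$ be bounded. Let $\kappa\ge2\sup\pi$, and let $\alpha$
  be everywhere the larger root of \eqref{eq:alpha}. Then, for $f\in L^2_0$,
  \[
    \sigma_\alpha^2(f)\le\Big(2T_{\mathrm{wall}}+\frac{4(\sup\pi)^2}{\kappa^2}T_\Omega\Big)\norm f^2,
    \qquad
    T_{\mathrm{wall}}=\sup_{0\ne w\in H^1_0}\frac{\norm w^2}{\E(w)}.
  \]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:pot}]
Since $U$ is bounded, $H$ and $H_\infty$ are the same as for the uniform distribution.
By Lemma \ref{lem:Tinf}, the second term in Theorem \ref{thm:identity} is at most
$2T_{\mathrm{wall}}\norm f^2$. For the first term, use
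$\ip f\phi^2\le\norm f^2(\sup\pi)\,T_\Omega\int_\Omega|\nabla\phi|^2dx$ and
$(1+\alpha^2)\pi=\kappa\alpha\ge\kappa^2/(2\sup\pi)$.
\end{proof}

\section{Convergence of the lifted dynamics}
\label{sec:relax}

In this section $\pi$ is uniform on a bounded domain and $\alpha$ is constant.
As in \cite{Poncet}, we enlarge the state space to $\Omega\times\{-1,1\}$.
The position follows the dynamics of intensity $\xi\alpha$, and the sign $\xi$ switches at a
constant rate $r$. We denote the semigroup by $\widehat P_t$, and take norms with $\xi$ uniform.
If $\widehat P_tF=u_t+\xi w_t$, then for $t>0$ and $\phi\in H$,
\begin{align}
  \label{eq:lift}
  \begin{aligned}
  \ip{\partial_tu}\phi&=-\E(u,\phi)-\alpha\A(w,\phi),\\
  \ip{\partial_tw}\phi&=-\E(w,\phi)-\alpha\A(u,\phi)-2r\ip w\phi .
  \end{aligned}
\end{align}
For $r>0$, let $\trel(\alpha,r)$ be the first time at which
$\norm{\widehat P_tf}\le\frac12\norm f$ for all observables $f\in L^2_0$ of the position.
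For $r=0$ we use $P_t^\alpha$ in place of $\widehat P_t$.

\begin{thm}
  \label{thm:relax}
  Let $\pi$ be uniform on a bounded planar domain satisfying Assumption \ref{as:P},
  and let $\alpha\ge1$. Set
  \[
    \tau=\rho^2+\frac{|\Omega|}\alpha+\frac{T_0}{\alpha^2}.
  \]
  \begin{enumerate}
    \item If $\Omega$ is simply connected, then $\trel(\alpha,r)\ge c\tau$ for every $r\ge0$.
    For $r=\alpha/|\Omega|$ we have $\trel(\alpha,r)\le C\tau$. For this rate, moreover,
    $\norm{\widehat P_tF}\le2e^{-ct/\tau}\norm F$ for every centered $F(x,\xi)$.
    \item If $\Omega$ is simply connected, then without switching
    \[
      \trel(\alpha,0)\ge c\,\frac{|\Omega|^2}{T_0+\alpha^2\rho^2}.
    \]
    \item Whatever the topology of $\Omega$, $\trel(\alpha,\alpha/T_0)\le C(\ell^2+T_0/\alpha)$.
  \end{enumerate}
\end{thm}

The three terms of $\tau$ are the time to reach the wall, the time to travel once around it,
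and the reduced time to cross the barriers. The optimal rate amounts to one switch per lap.
It depends on the domain only through its area.

\subsection{The conjugation operator}

For $f\in L^2_0$, let $Gf\in H$ solve $\E(Gf,\phi)=\ip f\phi$, and let $Df$ be its
$\E$-orthogonal projection on $H_\infty$. Both are defined up to constants.
By Lemma \ref{lem:hodge}, there is a unique $Kf\in H\cap L^2_0$ with
\[
  \nabla Kf=-J\nabla(Gf-Df).
\]
We set $K1=0$.

\begin{lem}
  \label{lem:K}
  The operator $K$ is skew-adjoint on $L^2(\pi)$, and $\norm K\le T_0$.
  For $f\in L^2_0$ and $\phi\in H$,
  \begin{gather}
    \label{eq:split}
    \ip f\phi=\E(Df,\phi)+\A(Kf,\phi),\\
    \label{eq:energies}
    \E(Df)\le T_\infty\norm f^2,\qquad \E(Kf)\le T_0\norm f^2 .
  \end{gather}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:K}]
Equation \eqref{eq:split} holds because $J\nabla Kf=\nabla(Gf-Df)$.
The bounds \eqref{eq:energies} follow from $\E(Df)=\ip f{Df}$ and
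$\E(Kf)\le\E(Gf)=\ip f{Gf}$. The Poincar\'e inequality then gives $\norm K\le T_0$.

For $g\in L^2_0$ we have $\E(Df,Kg)=\A(Df,Gg-Dg)=0$, since $Df\in H_\infty$.
Hence $\ip f{Kg}=\A(Kf,Kg)$, which is antisymmetric in $f$ and $g$.
\end{proof}

On a simply connected domain, the norm of $K$ does not see the barriers.

\begin{lem}
  \label{lem:area}
  If $\Omega$ is simply connected, then $K$ is a Hilbert--Schmidt operator and
  $c|\Omega|\le\norm K\le|\Omega|/2$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:area}]
\emph{Step 1: the kernel.}
Let $\varphi$ map $\Omega$ conformally onto the unit disc, and write $\varphi^j=p_j+iq_j$
for $j\ge1$. By Lemma \ref{lem:Tinf}, $Gf-Df$ is the projection of $Gf$ on the harmonic
functions. By conformal invariance, the $p_j$ and $q_j$ form an $\E$-orthogonal basis of these
functions modulo constants, with $\E(p_j)=\E(q_j)=\varpi j/|\Omega|$.
Also $\nabla q_j=J\nabla p_j$. Hence, up to an additive constant,
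\[
  Kf(x)=\sum_{j\ge1}\frac{|\Omega|}{\varpi j}\big(\ip f{q_j}p_j(x)-\ip f{p_j}q_j(x)\big)
  =\frac{|\Omega|}\varpi\int\theta(\varphi(x),\varphi(y))f(y)\,\pi(dy),
\]
where
\[
  \theta(z,z')=-\sum_{j\ge1}\frac1j\operatorname{Im}(z\overline{z'})^j=\arg(1-z\overline{z'}).
\]
Since $|\theta|\le\varpi/2$, the operator is Hilbert--Schmidt and $\norm K\le|\Omega|/2$.

\emph{Step 2: $K$ is close to an operator of bounded rank.}
The function $\theta$ is the Poisson integral, in each variable, of its boundary values
\[
  \theta(e^{is},e^{is'})=\tfrac12(s-s')-\tfrac\varpi2\sign(s-s'),\qquad s,s'\in[0,2\varpi).
\]
Let $X\sim\pi$, and draw an angle from the harmonic measure of the disc seen from $\varphi(X)$.
This angle has a positive density. Its image $Y$ under its own distribution function is
uniform on $[0,1]$. Let $(X',Y')$ be an independent copy of $(X,Y)$.
For $f,g\in L^2_0$ the term $\frac12(s-s')$ contributes nothing, so
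\[
  \ip{Kf}g=-\frac{|\Omega|}2\,\mathbb E\big[\sign(Y-Y')\,g(X)f(X')\big].
\]
Thus $K=-\frac12|\Omega|\,R^*\Sigma R$. Here $Rf=\mathbb E[f(X)-\pi(f)\mid Y]$ is a contraction
into $L^2(0,1)$, and $\Sigma$ has kernel $\sign(y-y')$.

The kernel $\sign(\lfloor ny\rfloor-\lfloor ny'\rfloor)$ has rank at most $n$, and its squared
Hilbert--Schmidt distance to $\Sigma$ is $1/n$. The squares of the singular values of $K$
beyond the $n$-th therefore sum to at most $|\Omega|^2/(4n)$. Hence
\begin{align}
  \label{eq:HS}
  \norm K_{\mathrm{HS}}^2\le n\norm K^2+\frac{|\Omega|^2}{4n},\qquad n\ge1.
\end{align}

\emph{Step 3: the Hilbert--Schmidt norm is large.}
Give the disc its hyperbolic metric of curvature $-1$. We use the classical formula
\[
  \operatorname{Area}(z_1,z_2,z_3)=2\,|\theta(z_1,z_2)+\theta(z_2,z_3)+\theta(z_3,z_1)|
\]
for the area of a geodesic triangle. The kernel of $\varpi K/|\Omega|$ is obtained by centering
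$\theta$ in both variables. This adds a term of the form $b(z')-b(z)$, which leaves the cyclic
sum unchanged. So, if $Z_1,Z_2,Z_3$ are independent with law $\nu=\varphi_*\pi$,
\begin{align}
  \label{eq:triangle}
  \norm K^2_{\mathrm{HS}}\ge c|\Omega|^2\,\mathbb E\big[\operatorname{Area}(Z_1,Z_2,Z_3)^2\big].
\end{align}

Let $\psi=\varphi^{-1}$. The density of $\nu$ with respect to hyperbolic area is proportional to
$(1-|z|^2)^2|\psi'(z)|^2$. Koebe's inequality $|(1-|z|^2)\psi''/\psi'-2\bar z|\le4$
\cite[Chapter 1]{Pommerenke} shows that the logarithm of this density is $C$-Lipschitz for the
hyperbolic metric. Around any complete geodesic, the area element is $\cosh t\,ds\,dt$, where
$t$ is the signed distance to the geodesic. Comparing the density along each line
$s=\text{const}$ gives
\[
  \nu(|t|\le\epsilon)\le C\epsilon\,\nu(|t|\le1)\le C\epsilon,\qquad 0<\epsilon\le1 .
\]

Fix a small universal $\epsilon$. With probability at least $1/2$, each $Z_i$ is then at distance
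at least $\epsilon$ from the geodesic through the other two.
On this event the longest side of the triangle has length at least $\epsilon$.
The two angles adjacent to that side are acute, so it contains the foot of the opposite altitude.
The triangle therefore contains a right triangle with legs $\epsilon$ and $\epsilon/2$.
By \eqref{eq:triangle}, $\norm K_{\mathrm{HS}}^2\ge c|\Omega|^2$.
A large universal $n$ in \eqref{eq:HS} now gives $\norm K\ge c|\Omega|$.
\end{proof}

\subsection{Upper and lower bounds}

The next lemma will also be used on the lattice. It holds for any system of the form
\eqref{eq:lift} in which $\E$ is a closed nonnegative symmetric form with $\E(1)=0$,
and $\A$ is an antisymmetric form that is continuous for $\E$.

\begin{lem}
  \label{lem:upper}
  Let $K$ be a skew-adjoint operator on $L^2(\pi)$, with values in $H$, such that $K1=0$ and
  $\norm K\le\Lambda$. Suppose that for all $f\in L^2_0$ and $\phi\in H$,
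  \[
    \E(Kf)\le T_1\norm f^2,\qquad
    |\ip f\phi-\A(Kf,\phi)|^2\le T_2\norm f^2\E(\phi).
  \]
  Then, for $\alpha,r>0$, every centered $F$ satisfies
  $\norm{\widehat P_tF}\le\frac12\norm F$ as soon as
  \[
    t\ge C\Big(\frac1r+T_2+\frac{T_1+r\Lambda^2}{\alpha^2}\Big).
  \]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Set $m=\norm u^2+\norm w^2$ and $\delta=\E(u)+\E(w)+2r\norm w^2$.
By \eqref{eq:lift}, $u$ stays centered, $m'=-2\delta$, and
\[
  \frac d{dt}\ip w{Ku}=\alpha\big(\A(Ku,u)-\A(Kw,w)\big)
  +\E(u,Kw)-\E(w,Ku)-2r\ip w{Ku}.
\]
Apply the hypothesis to $u$ and to $w-\pi(w)$. The bracket is then at least
\[
  \norm u^2-\norm w^2-\sqrt{T_2m\delta}\ \ge\ m-\delta/r-\sqrt{T_2m\delta}.
\]
The sum of the last three terms is at most $(\sqrt{T_1}+\Lambda\sqrt{2r})\sqrt{m\delta}$ in
absolute value. With $\Theta=\sqrt{T_2}+(\sqrt{T_1}+\Lambda\sqrt{2r})/\alpha$,
Young's inequality gives
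\[
  \frac1\alpha\frac d{dt}\ip w{Ku}\ge\frac m2-\Big(\frac1r+\frac{\Theta^2}2\Big)\delta .
\]
Now $m$ is nonincreasing, $|\ip w{Ku}|\le\Lambda m/2$, and $\int_0^\infty\delta\,dt\le m(0)/2$.
Integrating in time yields
\[
  t\,m(t)\le\Big(\frac{2\Lambda}\alpha+\frac1r+\frac{\Theta^2}2\Big)m(0).
\]
We conclude with $2\Lambda/\alpha\le1/r+r\Lambda^2/\alpha^2$.
\end{proof}

The lower bounds come from observables that the dynamics almost preserves.
Forms are extended to complex functions so as to be linear in the first variable and
antilinear in the second.

\begin{lem}
  \label{lem:lower}
  Let $f\in H\cap L^2_0$ satisfy $\norm f=1$, $\E(f)\le a^2$, and
  \begin{align}
    \label{eq:quasi}
    |\alpha\A(f,\phi)+i\omega\ip f\phi|\le a\sqrt{\E(\phi)}+b\norm\phi,\qquad\phi\in H,
  \end{align}
  for some $\omega\in\R$. Then $\trel(\alpha,0)\ge c\min(a^{-2},b^{-1})$.
  If $\omega=0$, the same bound holds for every $r\ge0$.
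\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $Z_t=e^{-i\omega t}P^\alpha_tf-f$ if $r=0$, and $Z_t=\widehat P_tf-f$ if $r>0$.
In the second case, $\E(Z)$ denotes the average over $\xi$.
Switching does not act on $f$ and is dissipative on $Z$. So in both cases
\[
  \frac12\frac d{dt}\norm Z^2\le-\E(Z)+2a\sqrt{\E(Z)}+b\norm Z\le a^2+b\norm Z .
\]
Hence $\norm{Z_t}\le a\sqrt{2t}+2bt$, which is less than $1/2$ for $t\le c\min(a^{-2},b^{-1})$.
Complex $f$ are allowed, because a real operator on a Hilbert space has the same norm as its
complexification.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relax}]
By Lemma \ref{lem:K}, Lemma \ref{lem:upper} applies with $T_1=T_0$ and $T_2=T_\infty$.
Taking $\Lambda=T_0$ and using Lemma \ref{lem:Tinf} proves (3).
If $\Omega$ is simply connected, we may take $\Lambda=|\Omega|$, and $T_\infty\le C\rho^2$.
This proves the upper bound in (1). The exponential decay follows by iteration.

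For the lower bounds, let $\Omega$ be simply connected, and set $\tau_0=T_\infty+T_0/\alpha^2$
and $\Lambda=\norm K$. We apply Lemma \ref{lem:lower} three times with $\omega=0$.

First, let $f\in H_\infty$ nearly attain $T_\infty$. Then $\A(f,\cdot)=0$, so we may take
$a^2=\E(f)$ and $b=0$. Second, let $f\in H$ nearly attain $T_0$. Since $\alpha\ge1$, we may
take $a^2=\alpha^2\E(f)$ and $b=0$. Together these give $\trel(\alpha,r)\ge c\tau_0$.

Third, let $f=Kg$, with $g\in L^2_0$, $\norm f=1$ and $\norm g=1/\Lambda$.
By \eqref{eq:split},
\begin{align}
  \label{eq:mode}
  \alpha\A(f,\phi)=\alpha\ip g\phi-\alpha\E(Dg,\phi).
\end{align}
By \eqref{eq:energies} we may take $a^2=\alpha^2\tau_0/\Lambda^2$ and $b=\alpha/\Lambda$.
If $\Lambda/\alpha\ge\tau_0$, this gives $\trel(\alpha,r)\ge c\Lambda/\alpha$.
In all cases, therefore, $\trel(\alpha,r)\ge c(\tau_0+\Lambda/\alpha)$.
Lemmas \ref{lem:Tinf} and \ref{lem:area} complete the proof of (1).

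Finally, $K$ is real, compact and skew-adjoint, so we can choose $g$ with $Kg=i\Lambda g$.
The first term on the right of \eqref{eq:mode} is then $-i(\alpha/\Lambda)\ip f\phi$.
Thus \eqref{eq:quasi} holds with $\omega=\alpha/\Lambda$, $b=0$ and the same $a$.
This gives $\trel(\alpha,0)\ge c\Lambda^2/(\alpha^2\tau_0)$, which implies (2).
\end{proof}

\section{A hybrid algorithm on the lattice}
\label{sec:algo}

Like GHMALA, the algorithm of this section combines a reversible Metropolis move with a move
along a curve in the direction $\xi$. Here the curve is the wall, and the second move is
never rejected.

Let $\Gamma=(x_0,\dots,x_{|\Gamma|-1})$ be a simple closed path in $\mathbb Z^2$, with indices
taken modulo $|\Gamma|$. Let $\Omega$ be its interior and $\rho\ge1/2$ the inradius of $\Omega$.
Let $V$ be the set of lattice points in $\overline\Omega$. Two points are neighbors if they are
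joined by a lattice edge contained in $\overline\Omega$.
The target is $\pi\propto\mu$, where $\mu:V\to[1,M]$.

\begin{algo}[Wall-following Metropolis]
  \label{algo:wall}
  Let $\alpha\ge1$. From the state $(x,\xi)\in V\times\{-1,1\}$, the following moves occur at
  independent exponential times.
  \begin{enumerate}
    \item Each neighbor $y$ is proposed at rate $1$, and accepted with probability
    $1\wedge\mu(y)/\mu(x)$.
    \item If $x=x_i\in\Gamma$, the position moves to $x_{i+\xi}$ at rate $\alpha/\mu(x)$.
    \item The sign $\xi$ is reversed at rate $r=\alpha/|V|$.
  \end{enumerate}
\end{algo}

In this section $T_0$ is the Poincar\'e constant of the Metropolis walk (1) alone.

\begin{thm}
  \label{thm:algo}
  Algorithm \ref{algo:wall} preserves the product of $\pi$ with the uniform law of $\xi$.
  Its semigroup satisfies $\norm{\widehat P_tF}\le\frac12\norm F$ for every centered $F$ and
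  \[
    t\ge C_M\Big(\rho^2+\frac{|V|}\alpha+\frac{T_0}{\alpha^2}\Big),
  \]
  where $C_M$ depends only on $M$. At equilibrium, the mean number of moves attempted per unit
  time is at most $4+2\alpha|\Gamma|/|V|$.
\end{thm}

In particular, intensities up to $|V|/|\Gamma|$ cost only a constant factor more than the
Metropolis walk.

\begin{proof}[Proof of Theorem \ref{thm:algo}]
The bound on the number of moves follows from $\sum_V\mu\ge|V|$.
In the rest of the proof, constants may depend on $M$. We use $\mu$ in place of $\pi$ in all
forms and norms, which does not affect Lemma \ref{lem:upper}. Write $u_i=u(x_i)$ and
$c_{xy}=\mu(x)\wedge\mu(y)$, and set
\begin{gather*}
  \E_0(u)=\sum_{\text{edges }xy}c_{xy}(u(x)-u(y))^2,\qquad
  \E(u)=\E_0(u)+\frac\alpha2\sum_i(u_{i+1}-u_i)^2,\\
  \A(u,\phi)=-\frac12\sum_i(u_{i+1}-u_{i-1})\phi_i .
\end{gather*}
For fixed $\xi$, moves (1) and (2) have the form $\E+\xi\alpha\A$, which vanishes against
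constants. This proves invariance, and shows that the semigroup satisfies \eqref{eq:lift}.
It remains to construct an operator $K$ for Lemma \ref{lem:upper}.

\emph{Step 1: moving $f$ to the wall.}
For $f\in L^2_0$, let $Df$ vanish on $\Gamma$ and satisfy $\E_0(Df,\phi)=\ip f\phi$ for all
$\phi$ that vanish on $\Gamma$. For such $\phi$, applying \eqref{eq:MH} to the bilinear
interpolation gives $\norm\phi^2\le C\rho^2\E_0(\phi)$. Hence $\E_0(Df)\le C\rho^2\norm f^2$.

Let $h_i(x)$ be the probability that the Metropolis walk started at $x$ first meets $\Gamma$
at $x_i$, and set $q_i=\ip f{h_i}$. For any $\phi$, the function $\phi-\sum_i\phi_ih_i$
vanishes on $\Gamma$. Also $\E_0(Df,h_i)=0$. Therefore
\begin{align}
  \label{eq:q}
  \ip f\phi=\E_0(Df,\phi)+\sum_iq_i\phi_i .
\end{align}
Since $\sum_ih_i=1$, we have $\sum_iq_i=0$ and $\sum_i|q_i|\le C|V|^{1/2}\norm f$.
Taking $\phi=q$ on $\Gamma$ and $\phi=0$ elsewhere in \eqref{eq:q} gives
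$\sum_iq_i^2\le C\rho^2\norm f^2$.

\emph{Step 2: the operator $K$.}
For $0\le i<|\Gamma|$, set
\[
  g_i=-\frac12\sum_j\sign(i-j)\,q_j=-\sum_{j<i}q_j-\frac{q_i}2 .
\]
Let $Kf$ be $\sum_ig_ih_i$ minus its mean, and let $K1=0$.
If $f'\in L^2_0$ gives the numbers $q_i'$, then $\ip{Kf}{f'}=\sum_ig_iq'_i$.
So $K$ is skew-adjoint. Since $\max_i|g_i|\le\sum_i|q_i|$, we have $\norm K\le C|V|$.

We have $g_{i+1}-g_i=-(q_i+q_{i+1})/2$ for all $i$ modulo $|\Gamma|$. Thus
\[
  \A(Kf,\phi)=\sum_iq_i\phi_i+\frac14\sum_iq_i(\phi_{i+1}-2\phi_i+\phi_{i-1}).
\]
With \eqref{eq:q}, this gives $|\ip f\phi-\A(Kf,\phi)|^2\le C\rho^2\norm f^2\E_0(\phi)$.
So we may take $T_2=C\rho^2$.

\emph{Step 3: the energy of $Kf$.}
Let $Gf$ solve $\E_0(Gf,\cdot)=\ip f\cdot$, and let $h=Gf-Df$.
Since $Df$ is an orthogonal projection of $Gf$, we have $\E_0(h)\le T_0\norm f^2$.
By \eqref{eq:q}, the flow $\eta(x,y)=c_{xy}(h(x)-h(y))$ has net outflow $q_i$ at $x_i$,
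and zero at the other sites.

Add a vertex outside $\Gamma$, and join it to the $x_i$ by non-crossing arcs that supply the
flows $q_i$. The result is a circulation on a planar graph. It is therefore given by the jumps
of a function $\Psi$ on the faces. We choose the sign and the additive constant so that
$\Psi=-\sum_{j\le i}q_j$ on the face between the arcs $i$ and $i+1$.
Then $g_i$ is the mean of $\Psi$ over the two outer faces at $x_i$.

Extend $g$ to the other sites by the mean of $\Psi$ over the four adjacent squares.
For an edge $xy$, compare $g(x)$ and $g(y)$ with the value of $\Psi$ on a face containing that
edge. This bounds $|g(x)-g(y)|$ by $C$ times the sum of $|\eta|$ over the lattice edges at $x$
and $y$. Hence $\E_0(g)\le C\E_0(h)$. The harmonic extension has the least energy, so
\[
  \E(Kf)\le\E_0(g)+\frac\alpha2\sum_iq_i^2\le C(T_0+\alpha\rho^2)\norm f^2 .
\]
Lemma \ref{lem:upper} now applies with $T_1=C(T_0+\alpha\rho^2)$ and $\Lambda=C|V|$.
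Since $\alpha\ge1$ and $r=\alpha/|V|$, it gives the result.
\end{proof}

\section{Examples}
\label{sec:ex}

All targets in this section are uniform.

\subsection{Dumbbell and mazes}

Join two squares of side $n$ by a corridor of length $n$ and width $1$.
On the lattice, $T_0\asymp n^3$. The lower bound comes from a function that is linear along the
corridor. The upper bound holds because $T_0$ is at most $|V|$ times the graph diameter.
Here $|V|\asymp n^2$ and $|\Gamma|\asymp\rho\asymp n$.
For $\sqrt n\le\alpha\le n$, Algorithm \ref{algo:wall} therefore relaxes in $O(n^2)$ moves.
This is what the Metropolis walk needs for one square alone.

For any lattice polygon with bounded inradius, $T_0\le|V|^2$.
With $\alpha=|V|$ the algorithm relaxes in $O(|V|)$ moves, whatever the plan of the maze.
The Metropolis walk needs order $|V|^2$ moves in a single long corridor.

\subsection{Comb}

Take a spine of length $2n$ with $n$ teeth of length $n$, all of width $1$.
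Then $\rho\asymp1$, $|\Omega|\asymp n^2$ and $T_0\asymp n^3$. Let $\alpha=n^{3/2}$.
By Theorem \ref{thm:var}, $\sigma_\alpha^2(f)\le C\norm f^2$.
By Theorem \ref{thm:relax}, the relaxation time is at least $cn$ without switching,
and of order $\sqrt n$ with the optimal switching rate.
Without switching, the process circles the wall so regularly that it remembers its phase for
many laps.

\subsection{Higher dimensions}

For a skew-symmetric $d\times d$ matrix $J$, we define $\B_\alpha$ and $\sigma^2_\alpha$ by the
same formulas. The bound on $\sigma_\infty^2$ in \eqref{eq:law} then has no analogue.

\begin{prop}
  \label{prop:high}
  Let $d\ge3$, let $J$ be any skew-symmetric matrix, and let $L>0$. There are a star-shaped domain
  in $\R^d$, of diameter at most $3$ and with a Poincar\'e inequality, and a nonzero
  $f\in L^2_0$, such that $\sigma_\alpha^2(f)\ge L\norm f^2$ for every constant $\alpha$.
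\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:high}]
Write $x=(z,z')$, where $z$ lies in a plane that is invariant under $J$ and $z'$ lies in its
orthogonal complement. For small $\epsilon$, let
\[
  \Omega=\{|z|<1,\ |z'|<\epsilon^{2/(d-2)}\}\cup\{|z|<\epsilon,\ |z'|<1\}.
\]
The two pieces are convex, overlap, and have equal volumes.
Let $g$ be $0$ for $|z|\le\epsilon$, be $1$ for $|z|\ge\sqrt\epsilon$, and be affine in
$\log|z|$ in between. Set $f=g-\pi(g)$.
As $\epsilon\to0$ we have $\norm f^2\to1/4$ and $\E(f)\le C/\log(1/\epsilon)$.

On each circle $\{|z|=\text{const},\ z'=\text{const}\}$, the field $J\nabla f$ is a constant
multiple of the rotation field. Since $\Omega$ is a union of such circles, $\A(f,\cdot)=0$.
The Poisson solution $u$ therefore satisfies $\norm f^2=\B_\alpha(u,f)=\E(u,f)$. Hence
\[
  \sigma_\alpha^2(f)=2\E(u)\ge2\norm f^4/\E(f)\ge c\log(1/\epsilon)\norm f^2 .\qedhere
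\]
\end{proof}

\section*{Conclusion}

For uniform targets in the plane, the expectation of \cite{Poncet} holds for the underlying
dynamics. The drift uses no knowledge of the domain, and yet it divides the contribution of
entropic barriers to the variance by the optimal factor $1+\alpha^2$.
On simply connected domains, the best relaxation time of the lifted dynamics is determined,
up to universal constants, by $\alpha$, the inradius, the area and the reversible relaxation time.
On lattice polygons an unbiased local algorithm satisfies the same upper bound.
In higher dimensions, each constant matrix leaves some entropic barriers in place.

We have not analyzed GMALA and GHMALA themselves at a positive step size.
For non-uniform targets, our exact formula requires the intensity \eqref{eq:alpha},
and does not cover a constant one.

\end{document}
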